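\documentclass[11pt]{article}
\usepackage[square,numbers]{natbib}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ob}{\bar{\mathcal{O}}}
\newcommand{\Bu}{\mathfrak{B}_u}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\forward}{\textsc{Forward}}
\newcommand{\fswitch}{\textsc{Forward-Switch}}

\title{Guarantees for Imitating Model Predictive Control\\ via Exact Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

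\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, elementary proof of the guarantees of \citet{ahn} for \fswitch{}, an on-policy method that learns a model predictive controller (MPC) for a constrained linear system. The original argument passes through the empirical Bernstein inequality, Markov's inequality, Bernstein's inequality and the regularity of Q-functions. Ours rests on two observations. First, when a finite model class contains the expert, the learned controller coincides with the expert on most trajectories, and the only tail estimate needed is $(1-p)^m\le e^{-pm}$. Second, the tube centers of robust MPC follow the nominal closed loop up to small jumps, so the cost bound is a telescoping sum. We recover the stability, constraint satisfaction and performance guarantees with the original sample sizes and failure probabilities. The proof also shows that the sample size need not depend on the target accuracy.
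\end{abstract}

\section{Introduction}

Model predictive control (MPC) enforces constraints by solving an optimization problem at every time step. When this is too slow, one can tabulate the control law in advance \citep{bemporad} or fit a model to demonstrations of it \citep{hertneck,karg}. A fitted controller makes errors, and one must then show that it is still safe and nearly as cheap as MPC.

\citet{ahn} proved such a result for \fswitch{}. Their method runs the forward training algorithm of \citet{ross} with the robust MPC of \citet{mayne} as the expert. Following an idea of \citet{sznaier}, it hands over to the linear quadratic regulator (LQR) once the constraints stop binding. Their main result has two parts, Theorems~4.3 and~4.4 of the arXiv version. The learned controller reaches an invariant set of LQR without violating the constraints, and its cost exceeds that of nominal MPC by $O(\tau^\star\eps)$. Here $\eps$ is the robustness margin of the expert and $\tau^\star$ is the time the expert needs to reach that set. Later work has treated smoothed experts \citep{pfrommer}, but we know of no other proof of this result.

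We reprove both parts for the same algorithm. Our contributions are the following:
\begin{itemize}
\item We bound how often the learner errs, and never estimate how much. The original proof bounds the mean error by the empirical Bernstein inequality, turns it into a tail bound by Markov's inequality, and validates the switching time by Bernstein's inequality. We replace all three by the fact that a random sample rarely misses a large set.
\item We obtain the cost bound by comparing the tube centers with the nominal trajectory. This removes the Q-functions, the performance difference lemma, and the piecewise quadratic structure and differentiability of the cost-to-go.
\item We prove every property of MPC that we use. Beyond elementary facts, we take for granted only the Riccati solution of LQR and the KKT conditions for a quadratic program.
\item The same argument gives a little more. The factor $1/\eps$ in the sample size can be dropped, and the cost bound is two-sided, with a constant independent of both $\eps$ and the horizon.
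\end{itemize}
One clause of the original statement tacitly requires that training lasts long enough for a switch to occur. We make this explicit, and show in Remark~\ref{rem:proviso} that the clause is false otherwise.

The individual tools are classical. The sampling argument is the Occam bound of \citet{blumer}. Counting disagreements with the expert is standard in imitation learning \citep{ross}, and \citet{foster} treat finite classes in depth. The closest precedent for our cost argument is due to \citet{karapetyan}, who bound the regret of a suboptimal controller through incremental stability of a benchmark. They assume that the suboptimal trajectory stays in the domain of the benchmark. This is not guaranteed here, which is why we work with the tube centers.

\section{Forward Training with a Finite Model Class}

In this section, we recall \forward{} and show that it usually reproduces the expert exactly. The dynamics can be any deterministic system with state constraint $\X\subseteq\R^{d_x}$ and bounded input constraint $\U\subset\R^{d_u}$. Put $\Bu:=\sup_{u\in\U}\norm{u}$. The initial state has law $\D$, and states are labeled by an expert $\pi^\star$.

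\begin{assumption}\label{ass:class}
$\Pi$ is a finite set of measurable maps $\R^{d_x}\to\R^{d_u}$, each sending $\X$ into $\U$, and $\pi^\star\in\Pi$.
\end{assumption}

\paragraph{The Algorithm:} Fix $n$ and $T$. At stage $t=0,\dots,T-1$, let $\hat x_t=\hat x_t(x_0)$ be the state reached from $x_0$ under the controllers $\hat\pi_0,\dots,\hat\pi_{t-1}$ learned so far. \forward{} draws $n_t$ fresh initial states $x_0^{(i)}\sim\D$ and chooses
\[
\hat\pi_t\in\operatorname*{arg\,min}_{\pi\in\Pi}\ \sum_{i=1}^{n_t}\norm{(\pi-\pi^\star)(\hat x_t(x_0^{(i)}))}.
\]
Here $n_t$ is $n+cnt\lceil\ln^2(t+1)\rceil$, rounded up, with $c:=\sum_{t\ge1}1/(t\ln^2(t+1))$. We use only that $\sum_t 1/n_t\le 2/n$.

\subsection{The Sample Complexity of Exact Imitation}

Our one tail estimate concerns a fixed set $\mathcal S$ with $\D(\mathcal S)>p$:
\begin{equation}\label{eq:miss}
\mathbb P[\text{$m$ independent draws from $\D$ all miss $\mathcal S$}]=(1-\D(\mathcal S))^m\le e^{-pm}.
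\end{equation}
A union bound turns it into the next theorem; see Appendix~\ref{pf:exact}.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:class} hold, let $\delta\in(0,1)$, and put $L:=\ln(T|\Pi|/\delta)$. With probability at least $1-\delta$ over the training data,
\[
\D\{x_0:\hat\pi_t(\hat x_t)\ne\pi^\star(\hat x_t)\}\le L/n_t\qquad\text{for all }t<T.
\]
On this event, the initial states that lead to any disagreement have measure at most $2L/n$.
\end{theorem}

\paragraph{Bounds on the Size of the Error:} If $\X=\R^{d_x}$, no error exceeds $2\Bu$, so the mean error at time $t$ is at most $2\Bu L/n_t$. Also, outside a set of measure $\delta$, all errors are at most $4\Bu L/(n\delta)$: either $2L/n\le\delta$, or this bound exceeds $2\Bu$. These two statements imply Theorem~2.1 and Corollary~2.2 of \citep{ahn}.

\section{Background on LQR and Constrained MPC}

From now on $x_{t+1}=Ax_t+Bu_t$ with $B\ne0$. The stage cost is $q(x,u):=x^\top Qx+u^\top Ru$, where $Q\succeq0$ and $R\succ0$. We write $\norm{x}_P^2:=x^\top Px$.

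\paragraph{Unconstrained Control:} As in \citep{ahn}, the optimal unconstrained cost from $x$ is $\norm{x}_P^2$, where $P\succ0$ solves the Riccati equation. The optimal gain is $K=-S^{-1}B^\top PA$ with $S:=R+B^\top PB$, and $A_K:=A+BK$ has spectral radius less than one. Completing the square in the Riccati equation gives
\begin{equation}\label{eq:square}
q(x,u)+\norm{Ax+Bu}_P^2=\norm{x}_P^2+\norm{u-Kx}_S^2 .
\end{equation}
In particular, $A_K$ maps each ellipsoid $E_r:=\{x:\norm{x}_P\le r\}$ into itself.

\paragraph{Nominal MPC:} Let $\bar\X\subseteq\X$ and $\bar\U\subseteq\U$ be closed convex sets, to be chosen in Section~\ref{sec:tube}. The maximal invariant set of LQR is
\[
\Ob:=\{x:\ A_K^kx\in\bar\X\text{ and }KA_K^kx\in\bar\U\text{ for all }k\ge0\}.
\]
We write $N$-step MPC with terminal set $\Ob$ and terminal cost $\norm{\cdot}_P^2$ in the usual prestabilized coordinates \citep{kouvaritakis}. For $v=(v_0,\dots,v_{N-1})$, the \emph{plan} $(z,v)$ is the infinite trajectory from $z$ with inputs $u_k=Kx_k+S^{-1/2}v_k$, where $v_k=0$ for $k\ge N$. It depends linearly on $(z,v)$. By \eqref{eq:square}, its cost is
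\begin{equation}\label{eq:plan}
\sum_{k\ge0}q(x_k,u_k)=\sum_{k<N}q(x_k,u_k)+\norm{x_N}_P^2=\norm{z}_P^2+\norm{v}^2 .
\end{equation}
A plan is \emph{feasible} if $(x_k,u_k)\in\bar\X\times\bar\U$ for all $k$. For $k\ge N$, this says exactly that $x_N\in\Ob$. Feasible plans form a closed convex set, and we let $\bar\X_0$ be the set of their starting points.

For $z\in\bar\X_0$, MPC selects the feasible $v$ of least norm. Denote the cost of this plan by $V(z)$ and its first input by $\bar\pi(z)$. The nominal closed loop is $F(z):=Az+B\bar\pi(z)$. Three facts follow at once.
\begin{itemize}
\item[(M1)] Deleting the first step of a feasible plan leaves a feasible plan. Hence $F(z)\in\bar\X_0$ and $V(F(z))\le V(z)-q(z,\bar\pi(z))$.
\item[(M2)] For $z\in\Ob$, the choice $v=0$ is feasible. Hence $V(z)=\norm{z}_P^2$, $\bar\pi(z)=Kz$ and $F(z)=A_Kz\in\Ob$.
\item[(M3)] The function $V(z)-\norm{z}_P^2=\min_v\norm{v}^2$ is nonnegative and convex. Since all inputs lie in $\U$, the middle expression in \eqref{eq:plan} also gives $V(z)=O(1+\norm{z}^2)$.
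\end{itemize}

\section{Guarantees for On-policy Imitation of MPC}

In this section, we describe the expert and the algorithm, and state the two parts of the main result. The sets $\X$ and $\U$ are closed and convex, and the support of $\D$ is a bounded subset of $\bar\X_0$. The set $\{x\in\X:Kx\in\U\}$ is a neighborhood of the origin; otherwise the tightened problem below would be nowhere feasible.

\subsection{The Robust MPC Expert and Its Tube Centers}\label{sec:tube}

Let $\mathsf B(\eps)$ be the closed ball of radius $\eps\in(0,1)$. Fix a nonempty compact convex set $\Delta$ with
\[
A_K\Delta+\mathsf B(\eps)\subseteq\Delta\subseteq\mathsf B(\kappa\eps).
\]
One example is $\Delta=\sum_{k\ge0}A_K^k\mathsf B(\eps)$, with $\kappa=\sum_{k\ge0}\norm{A_K^k}$. Being closed and $A_K$-invariant, $\Delta$ contains $0$. Throughout, constants in $O(\cdot)$ depend only on $A,B,Q,R,N,\X,\U,\kappa$ and the radius of the support of $\D$.

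The tightened constraints are $\bar\X:=\{x:x+\Delta\subseteq\X\}$ and $\bar\U:=\{u:u+K\Delta\subseteq\U\}$. At a state $x\in\bar\X_0+\Delta$, robust MPC \citep{mayne} picks a \emph{center} $z(x)$ and applies the input $\pi^\star(x)$, where
\begin{equation}\label{eq:expert}
z(x):=\operatorname*{arg\,min}_{z\in\bar\X_0\cap(x-\Delta)}V(z),\qquad
\pi^\star(x):=\bar\pi(z(x))+K(x-z(x)).
\end{equation}
It does not matter how $\pi^\star$ is extended to other states. An \emph{$\eps$-run} is a sequence
\[
x_{t+1}=Ax_t+B\pi^\star(x_t)+w_t,\qquad x_0\in\operatorname{supp}\D,\quad\norm{w_t}\le\eps .
\]
Its centers are $z_t:=z(x_t)$. Its \emph{predicted centers} are $z_0^-:=x_0$ and $z_{t+1}^-:=F(z_t)$. The following is the tube argument of \citet{mayne}.

\begin{claim}\label{claim:tube}
Along an $\eps$-run, $z_t$ and $z_t^-$ are well defined and lie in $\bar\X_0\cap(x_t-\Delta)$. Moreover, $x_t\in\X$ and $V(z_t)\le V(z_t^-)\le V(x_0)$.
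\end{claim}
\begin{proof}
If $z_t^-\in\bar\X_0\cap(x_t-\Delta)$, as holds for $t=0$, then $x_t\in\bar\X+\Delta\subseteq\X$, the center $z_t$ exists, and $V(z_t)\le V(z_t^-)$. By \eqref{eq:expert},
\[
x_{t+1}-z_{t+1}^-=A_K(x_t-z_t)+w_t\in\Delta .
\]
By (M1), $z_{t+1}^-\in\bar\X_0$ and $V(z_{t+1}^-)\le V(z_t)$. The claim follows by induction.
\end{proof}

\begin{definition}[Entrance Time]
A positive integer $\tau^\star$ is an \emph{entrance time} if $x_{\tau^\star}\in\Ob$ for every $\eps$-run.
\end{definition}

The constant $\tau^\star_\infty$ of \citep[Remark~4.2]{ahn} has this property, and our theorems hold for any entrance time. Existence follows from the next variant of the stability theorem of \citep{mayne}. We prove it in Appendix~\ref{pf:settle}.

\begin{proposition}\label{prop:settle}
Suppose that $E_r\subseteq\Ob$ with $r>0$. Let $(z_t)$ be an orbit of $F$ or the sequence of centers of an $\eps$-run. Then $z_t\in E_r$ for all $t\ge CV(z_0)/r^2$, where $C$ depends only on $A,B,Q,R$.
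\end{proposition}

Thus an entrance time exists whenever $E_r+\Delta\subseteq\Ob$ for some $r>0$. A single $r$ serves for all small $\eps$. Indeed, fix $r>0$ with $E_{3r}\subseteq\X$ and $KE_{3r}\subseteq\U$, and fix $\eps_0>0$ with $\mathsf B(\kappa\eps_0)\subseteq E_r$. For $\eps\le\eps_0$, the $A_K$-invariant set $E_{2r}$ satisfies the tightened constraints, so
\begin{equation}\label{eq:small}
E_r+\Delta\subseteq E_{2r}\subseteq\Ob\qquad(\eps\le\eps_0).
\end{equation}

\subsection{\fswitch{}: Stability and Constraint Satisfaction}

\fswitch{} runs \forward{} with the expert \eqref{eq:expert}. After stage $t-1$ it performs \emph{test $t$}, which draws $\ell$ fresh initial states and passes if $\hat x_t\in\Ob$ for all of them. Training stops at the first test that passes, and $\hat\tau$ is the index of that test. If none of the tests $1,\dots,T$ passes, then $\hat\tau=T$. The output controller $\tilde\pi$ applies $\hat\pi_t$ at times $t<\hat\tau$ and the LQR feedback $Kx$ at times $\hat\tau\le t<T$.

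The first part of the main result follows from Theorem~\ref{thm:exact} and Claim~\ref{claim:tube}; see Appendix~\ref{pf:stability}.

\begin{theorem}\label{thm:stability}
Let $\delta,\eps\in(0,1)$, let Assumption~\ref{ass:class} hold, and let $\tau^\star$ be an entrance time. Suppose that
\begin{equation}\label{eq:sizes}
\ell\ge\frac{10\ln(T/\delta)}{\delta},\qquad
n\ge\frac{14\,\ell\norm{B}\Bu\ln(2T\ell|\Pi|/\delta)}{\eps\delta}.
\end{equation}
There is an event $\bar{\mathcal E}$ of probability at least $1-3\delta$ over the training data on which $\hat\tau\le\tau^\star$ and the following hold.
\begin{itemize}
\item[(a)] If $T\ge\tau^\star$, some test passes. Whenever some test passes, $\D\{x_0:\hat x_{\hat\tau}\in\Ob\}\ge1-\delta$.
\item[(b)] $\D\{x_0:\norm{\hat\pi_t(\hat x_t)-\pi^\star(\hat x_t)}\le\eps/\norm{B}\text{ for all }t<\hat\tau\}\ge1-\delta$.
\end{itemize}
Call $x_0\in\operatorname{supp}\D$ \emph{good} if it lies in the set in (b) and, when $\hat\tau<T$, in the set in (a). From a good initial state, $\tilde\pi$ satisfies all state and input constraints.
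\end{theorem}

\begin{remark}[Short Horizons]\label{rem:proviso}
In \citep{ahn}, the bound in (a) is stated without a proviso, but one is needed. Take $A=B=Q=R=1$, $\X=\R$, $\U=[-1,1]$, $N=20$, $T=1$, $x_0=10$ and $\eps$ small. Then $\hat x_1\ge9$, whereas $|K|>1/2$ forces $\Ob\subseteq[-2,2]$. The proviso does not restrict the guarantees on constraints and cost, which hold for every $T$.
\end{remark}

\begin{remark}[Sample Complexity]
The proof also works if \eqref{eq:sizes} is replaced by $\ell\ge\ln(T/\delta)/\delta$ and $n\ge2\ell\ln(T|\Pi|/\delta)/\delta$. These conditions do not involve $\eps$, and they give (b) with zero error.
\end{remark}

\subsection{Performance Guarantees}

Let $\tilde J_T(x_0)$ and $\bar J_T(x_0)$ be the sums of the first $T$ stage costs under $\tilde\pi$ and $\bar\pi$, respectively. For the second part of the main result the constraints are polyhedral. This is also the setting of the original proof, which needs $\bar\pi$ to be piecewise affine.

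\begin{theorem}[Performance Guarantee]\label{thm:performance}
In the setting of Theorem~\ref{thm:stability}, let $\X$ and $\U$ be polyhedra. On $\bar{\mathcal E}$, every good initial state satisfies
\[
\bigl|\tilde J_T(x_0)-\bar J_T(x_0)\bigr|=O(\tau^\star\eps).
\]
The constant does not depend on $T$, $\eps$, $\delta$ or $\Pi$.
\end{theorem}

The reason is visible in Claim~\ref{claim:tube}. Both $z_{t+1}$ and $F(z_t)$ are within $\kappa\eps$ of $x_{t+1}$, so the centers follow $F$ up to jumps of size $2\kappa\eps$. They also stay in $\bar\X_0$, where $F$ is defined. After the switch, the state itself follows $F$. We add up the effects of the jumps in Appendix~\ref{pf:performance}.

\section{Conclusion}

We have derived the guarantees for \fswitch{} from an Occam bound, the tube inclusion and a telescoping sum. The statistical step uses the finiteness of $\Pi$, which is a hypothesis of the original theorems. It does not cover the separate extension to infinite classes in \citep[Appendix~A]{ahn}, and exact agreement is unattainable for rich classes of continuous policies \citep{simchowitz}. The deterministic steps apply to any learner whose errors are at most $\eps/\norm{B}$. It would be interesting to know for which infinite classes of piecewise affine controllers exact agreement can be reached with few samples.

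\appendix

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

Fix $t$ and condition on the earlier stages. Then $\mathcal S_\pi:=\{x_0:\pi(\hat x_t)\ne\pi^\star(\hat x_t)\}$ is a fixed set for each $\pi\in\Pi$. Since $\pi^\star\in\Pi$, the minimizer $\hat\pi_t$ has zero training loss, so the sample of stage $t$ misses $\mathcal S_{\hat\pi_t}$. By \eqref{eq:miss}, the probability that this sample misses some $\mathcal S_\pi$ of measure greater than $L/n_t$ is at most $|\Pi|e^{-L}=\delta/T$. A union bound over $t$ gives the first assertion, and $\sum_t1/n_t\le2/n$ gives the second. \qed

\subsection{Proof of Theorem~\ref{thm:stability}}\label{pf:stability}

We may suppose that all $T$ stages and all $T$ tests are carried out, and that the algorithm ignores those after it stops. The test samples are then independent of $\hat\pi_0,\dots,\hat\pi_{T-1}$. Condition on these controllers, and suppose that the conclusion of Theorem~\ref{thm:exact} holds. This excludes probability at most $\delta$.

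Say that a \emph{mistake} occurs at time $t$ if $\norm{\hat\pi_t(\hat x_t)-\pi^\star(\hat x_t)}>\eps/\norm{B}$. If there is no mistake before time $t$, then $\hat x_0,\dots,\hat x_t$ is the beginning of an $\eps$-run, with $w_s=B(\hat\pi_s-\pi^\star)(\hat x_s)$. By Claim~\ref{claim:tube}, these states lie in $\X$.

\emph{Mistakes are rare.} Let $\mathcal M\subseteq\operatorname{supp}\D$ be the set of initial states that lead to a mistake. We claim that $\D(\mathcal M)\le\delta/\ell$, which implies (b). We may assume that $\mathcal M$ is nonempty. A first mistake occurs at a state of $\X$, where both inputs lie in $\U$, so $\eps<2\norm{B}\Bu$. Now \eqref{eq:sizes} gives $n\ge7\ell L/\delta$, and hence $\D(\mathcal M)\le2L/n\le\delta/\ell$.

\emph{The algorithm does not stop late.} If $T<\tau^\star$, then $\hat\tau\le\tau^\star$ trivially. Otherwise, with probability at least $1-\ell\,\D(\mathcal M)\ge1-\delta$, all samples of test $\tau^\star$ avoid $\mathcal M$. Their trajectories begin $\eps$-runs, so the test passes and $\hat\tau\le\tau^\star$.

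\emph{The algorithm does not stop early.} If $\D\{x_0:\hat x_t\notin\Ob\}>\delta$, then by \eqref{eq:miss} test $t$ passes with probability at most $e^{-\delta\ell}\le\delta/T$. So with probability at least $1-\delta$, no such test passes. This completes (a), and the three excluded events have total probability at most $3\delta$.

Finally, let $x_0$ be good. The states up to time $\hat\tau$ lie in $\X$, so the inputs before $\hat\tau$ lie in $\U$ by Assumption~\ref{ass:class}. If $\hat\tau<T$, then LQR takes over at a point of $\Ob$, and it satisfies the constraints by the definition of $\Ob$. \qed

\subsection{Proof of Theorem~\ref{thm:performance}}\label{pf:performance}

We first bound the total effect of one jump on the nominal trajectory. The Lipschitz property of $\bar\pi$ is classical \citep{bemporad,yen}, as is the truncation of the constraints \citep{gilbert}. We include the argument to show that the constant does not depend on $\eps$.

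\begin{lemma}\label{lem:lip}
Let $\X$ and $\U$ be polyhedra, let $\eps\le\eps_0$, and let $Z:=\{z\in\bar\X_0:V(z)\le M\}$ with $M=O(1)$. There is $\Lambda=O(1)$ such that $\bar\pi$ is $\Lambda$-Lipschitz on $Z$ and
\[
\sum_{k\ge0}\norm{F^k(z)-F^k(z')}\le\Lambda\norm{z-z'}\qquad\text{for all }z,z'\in Z .
\]
\end{lemma}
\begin{proof}
Take $r$ from \eqref{eq:small}, and choose $m\ge N$ with $A_K^{m-N}E_{\sqrt M}\subseteq E_r$. By \eqref{eq:plan}, any plan of cost at most $M$, feasible or not, has $x_m\in E_r\subseteq\Ob$. So for $z\in Z$, the constraints at times $k\ge m$ can be dropped without changing the optimal plan. Tightening a polyhedron changes only the right-hand sides of its inequalities. The optimal $v$ is therefore the least-norm solution of a finite system $Gv\le b$, where $b=b_\eps+Hz$ and the matrices $G,H$ do not depend on $\eps$.

By the KKT conditions, $v$ is this solution if and only if, for some set $I$ of rows and some $\lambda\ge0$,
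\[
v=-G_I^\top\lambda,\qquad G_Iv=b_I,\qquad Gv\le b .
\]
For each $I$, the vectors $b$ for which this system is solvable form a polyhedron. On it, $v=G_I^\dagger b_I$, where $\dagger$ denotes the pseudoinverse. These finitely many polyhedra cover the convex set of feasible $b$. Splitting a segment into pieces accordingly shows that $v$ is Lipschitz in $b$, with constant $\max_I\norm{G_I^\dagger}$. Hence $\bar\pi(z)=Kz+S^{-1/2}v_0$ and $F$ are $O(1)$-Lipschitz on $Z$.

By (M1), $F(Z)\subseteq Z$. By Proposition~\ref{prop:settle}, $F^h(Z)\subseteq\Ob$ for some $h=O(1)$. The maps $F^0,\dots,F^h$ are $O(1)$-Lipschitz on $Z$, and $F^{h+k}=A_K^kF^h$ there by (M2). Since $\sum_k\norm{A_K^k}<\infty$, the lemma follows.
\end{proof}

Now let $x_0$ be good, write $\tau:=\hat\tau$, and let $(x_t,u_t)$ be the trajectory of $\tilde\pi$. Up to time $\tau$ it is an $\eps$-run. For $t<T$, define
\[
y_t:=\begin{cases}z(x_t),&t<\tau,\\ x_t,&t\ge\tau,\end{cases}
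\qquad\qquad
y_t^-:=\begin{cases}x_0,&t=0,\\ F(y_{t-1}),&t\ge1.\end{cases}
\]
Claim~\ref{claim:tube} and (M2) give
\begin{equation}\label{eq:jumps}
\norm{y_t-y_t^-}\le2\kappa\eps\quad\text{for }t\le\tau,\qquad y_t=y_t^-\quad\text{for }t>\tau .
\end{equation}
By Claim~\ref{claim:tube} and (M3), the centers and predicted centers satisfy $V\le V(x_0)=O(1)$, and so $\norm{x_t}=O(1)$ for $t\le\tau$. For $t\ge\tau$, we have $V(y_t)=\norm{x_t}_P^2\le\norm{x_\tau}_P^2$. Thus all $y_t$ and $y_t^-$ lie in $Z=\{V\le M\}$ for some $M=O(1)$.

If $\eps>\eps_0$, these bounds suffice. Indeed, $\bar J_T\le V(x_0)$ by (M1) and $\tilde J_T\le O(\tau)+\norm{x_\tau}_P^2$, so both costs are $O(\tau)=O(\tau\eps)$.

Let $\eps\le\eps_0$, and let $\bar x_t:=F^t(x_0)\in Z$ be the nominal trajectory. We telescope as in the error analysis of numerical integrators (``Lady Windermere's fan'' \citep{hairer}):
\[
y_t-\bar x_t=\sum_{s=0}^{t}\bigl(F^{t-s}(y_s)-F^{t-s}(y_s^-)\bigr).
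\]
Summing over $t$ and using Lemma~\ref{lem:lip} and \eqref{eq:jumps}, we obtain
\begin{equation}\label{eq:shadow}
\sum_{t<T}\norm{y_t-\bar x_t}\le\Lambda\sum_{s<T}\norm{y_s-y_s^-}\le2\Lambda\kappa(\tau+1)\eps .
\end{equation}
For $t<\tau$, we have $\norm{x_t-y_t}\le\kappa\eps$ and, by \eqref{eq:expert}, $\norm{u_t-\bar\pi(y_t)}\le\eps/\norm{B}+\norm{K}\kappa\eps$. For $t\ge\tau$, both differences vanish by (M2). Since $\bar\pi$ is $\Lambda$-Lipschitz on $Z$, \eqref{eq:shadow} yields
\[
\sum_{t<T}\bigl(\norm{x_t-\bar x_t}+\norm{u_t-\bar\pi(\bar x_t)}\bigr)=O(\tau\eps).
\]
All these states and inputs have norm $O(1)$, and $q$ is Lipschitz on bounded sets. Hence $|\tilde J_T-\bar J_T|=O(\tau\eps)$. In both cases the theorem follows, because $\tau\le\tau^\star$ on $\bar{\mathcal E}$. \qed

\section{Convergence of the Tube Centers (Proof of Proposition~\ref{prop:settle})}\label{pf:settle}

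In both cases $V(z_{t+1})\le V(F(z_t))$. By (M1), $V(z_t)$ is therefore nonincreasing and $\sum_tq(z_t,\bar\pi(z_t))\le V(z_0)$. If $Q\succ0$, this gives
\begin{equation}\label{eq:energy}
\sum_{t\ge0}\norm{z_t}_P^2\le CV(z_0).
\end{equation}
Then $z_s\in E_r$ for some $s\le CV(z_0)/r^2$. For all $t\ge s$, (M2) and (M3) give $\norm{z_t}_P^2\le V(z_t)\le V(z_s)=\norm{z_s}_P^2\le r^2$, as required.

\paragraph{Singular State Costs:} It remains to prove \eqref{eq:energy} when $Q$ is only semidefinite, which we do by the usual observability argument. Put $j_t:=z_{t+1}-F(z_t)$, so that $j_t=0$ along an orbit. A center $z_{t+1}$ minimizes $V$ over a convex set containing $F(z_t)$, and $V-\norm{\cdot}_P^2$ is convex. Quadratic growth around the minimizer of a strongly convex function gives $V(z_{t+1})+\norm{j_t}_P^2\le V(F(z_t))$. With (M1), this yields
\begin{equation}\label{eq:budget}
\sum_{t\ge0}\bigl(q(z_t,\bar\pi(z_t))+\norm{j_t}_P^2\bigr)\le V(z_0).
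\end{equation}
Next, the quadratic form
\[
(\xi_0,\dots,\xi_{d_x})\longmapsto\sum_{s<d_x}\bigl(\xi_s^\top Q\xi_s+\norm{\xi_{s+1}-A\xi_s}^2\bigr)
\]
is positive definite. Indeed, if it vanishes, then $\xi_s=A^s\xi_0$, and $QA^k\xi_0=0$ for all $k$ by the Cayley--Hamilton theorem. The zero input then has zero cost from $\xi_0$, so $\norm{\xi_0}_P=0$ and every $\xi_s$ is zero.

Apply this form to $(z_t,\dots,z_{t+d_x})$ and sum over $t$. Since $z_{s+1}-Az_s=B\bar\pi(z_s)+j_s$ and $R\succ0$, the bound \eqref{eq:budget} gives \eqref{eq:energy}. \qed

\end{document}
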